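\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}}
\def\sE{\mathsf{E}}
\def\sP{\mathsf{P}}
\def\sG{\mathsf{G}}
\def\sT{\mathsf{T}}
\def\hR{\widehat{R}_n}
\def\oH{\overline{H}}
\def\oa{\overline{a}}
\def\orho{\overline{\rho}}
\def\tw{\tilde{w}}
\def\Var{\mathrm{Var}}
\def\op{\mathrm{op}}
\def\de{\mathrm{d}}

\title{Overfitting Preempts Feature Learning in Large Two-Layer Networks\\ below $d(\log d)^{2/3}$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Montanari and Urbani predicted that a large two-layer network, trained on $n$ samples in $d$ dimensions, learns features first and overfits only at times of order $n/d$. We ask what happens when learning is itself slow, as it is for XOR and other even targets. We consider binary multi-index data, bounded even activations, and polynomially large or infinite width. We prove that gradient flow on both layers, from a mean field initialization, has a threshold for weak learning at sample size of order $d(\log d)^{2/3}$:
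$(i)$~If $Cd\le n\le c\,d(\log d)^{2/3}$, the network converges to an interpolator, and at no time does it predict appreciably better than a constant;
$(ii)$~If $n\ge C\,d(\log d)^{2/3}$, the test error drops by a constant before overfitting sets in;
$(iii)$~If the second layer is frozen, $Cd$ samples suffice.
Thus the dynamics of overfitting determines the sample complexity of feature learning.
\end{abstract}

\tableofcontents

\section{Introduction}

An overparametrized network can lower its training error in two ways. It can find the structure that relates labels to inputs, or it can memorize the examples. The empirical risk does not distinguish between the two, so the outcome depends on which one the training algorithm carries out faster.

Montanari and Urbani \cite{MU25} made this comparison quantitative for two-layer networks, using non-rigorous dynamical mean field theory. They predict that memorization requires second-layer weights of order $\sqrt{n/d}$, and that these take a time of order $n/d$ to build up. The targets they focus on have a linear component and are learned in a time of order one. Learning and overfitting therefore decouple once $n/d$ is a large constant.

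Many targets are not learned in a time of order one. If the target is even, as in the XOR problem, a randomly initialized neuron starts near a saddle, and a bounded number of gradient steps on $O(d)$ samples makes no progress \cite{DTA24}. One-pass SGD pays for the escape from this saddle with logarithmic factors in the sample size \cite{BGJ21,Gla24}. Recent work suggests that reusing the data removes this cost. Layer-wise training succeeds with $\widetilde O(d)$ samples \cite{ZWFL25}. Full-batch descent on a single truncated quadratic neuron succeeds with $O(d)$ samples \cite{KJW26}. For networks with a fixed second layer, the Hessian along the trajectory acquires an informative descent direction when $n/d$ exceeds a constant \cite{MW26}.

In this paper we show that the answer changes when the network is wide and both layers are trained. Memorization then removes the residual that drives the escape from the saddle. If it finishes first, the features are never learned. A competition between the two timescales has been proposed as an explanation of grokking experiments \cite{SY26}. Here we determine its outcome rigorously, up to constant factors in $n$.

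We use the network of \cite{MU25}, with an intercept:
\begin{equation}\label{eq:net}
f(x)=b+\frac1m\sum_{i=1}^m a_i\,\sigma(\<w_i,x\>),\qquad a_i\in\R,\quad w_i\in\Sp^{d-1}.
\end{equation}
Given i.i.d.\ data $(y_j,x_j)_{j\le n}$, the train and test errors are
\[
\hR=\frac1{2n}\sum_{j=1}^n\big(y_j-f(x_j)\big)^2,\qquad R=\frac12\E\big(y-f(x)\big)^2 .
\]
The intercept is always kept at its least squares value. The other parameters $\theta=(a_i,w_i)_{i\le m}$ follow gradient flow (GF):
\begin{equation}\label{eq:GF}
\dot\theta=-mP_\theta\nabla\hR(\theta),\qquad a_i(0)=1,\qquad w_i(0)\sim_{iid}\mathrm{Unif}(\Sp^{d-1}),
\end{equation}
where $P_\theta$ projects onto the tangent spaces of the spheres. The time unit is that of \cite[Section 3]{MU25}. We allow $m=\infty$, which is the mean field limit of \cite{MMN18,CB18} on the empirical risk. We write $f_t$, $\hR(t)$ and $R(t)$ for the network and its errors at time $t$.

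Mean field convergence theorems for GF give no dimension-free rate \cite{CB18}, while kernel arguments need a large initial scale \cite{COB19}.
\begin{itemize}
\item[{\sf Q1.}] Does GF from this initialization reach an interpolator, and how does that interpolator generalize?
\end{itemize}
When learning and overfitting decouple, early stopping returns a good model.
\begin{itemize}
\item[{\sf Q2.}] For a target that is learned slowly, how many samples are needed for some stopping time to work?
\item[{\sf Q3.}] Does the answer depend on whether the second layer is trained?
\end{itemize}
Section~\ref{sec:main} states the results and describes the method. Section~\ref{sec:disc} returns to these questions. The proofs are in the appendices.

\section{Main results: A threshold for feature learning}\label{sec:main}

The data follow a $k$-index model. We have $x\sim\mathsf N(0,I_d)$, and the label $y\in\{\pm1\}$ depends on $x$ only through $z=U^\sT x\in\R^k$, where $U^\sT U=I_k$. Labels may be noisy. The law of $(z,y)$ is fixed, and $\E y=0$, so the best constant predictor has test error $1/2$.

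The activation $\sigma$ is even, non-constant and smooth, and it is bounded together with each of its derivatives. Examples are $\cos t$, $e^{-t^2/2}$, and smoothly truncated quadratics. The curvature of the saddle near initialization is given by the $k\times k$ matrix
\[
\Gamma:=\E[\sigma''(G)]\;\E[y\,zz^\sT],\qquad G\sim\mathsf N(0,1).
\]
For XOR, $y=\mathrm{sign}(z_1z_2)$, its eigenvalues are $\pm(2/\pi)\E\sigma''(G)$.

The following heuristic locates the threshold. Put $\eps=\sqrt{d/n}$.

\noindent$(i)$ \emph{Growth of the second layer.} By fitting sampling noise, each neuron acquires a correlation of order $\eps$ with the labels. Hence $a(t)\asymp1+\eps t$, as predicted in \cite{MU25} for pure noise.

\noindent$(ii)$ \emph{Memorization.} The residual disappears at times of order $\eps^{-2}$, when $a\asymp\eps^{-1}$.

\noindent$(iii)$ \emph{Amplification.} The overlap $U^\sT w_i$ starts at $d^{-1/2}$. It grows exponentially, at a rate proportional to $a(t)$ times the size of the residual. The total exponent accumulated during training is of order $\eps^{-3}$.

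Learning should therefore take place when $\eps^{-3}\gtrsim\log d$, that is, when $n\gtrsim d(\log d)^{2/3}$.

\subsection{Technique}

The main difficulty is to follow a non-lazy, non-convex dynamics for all times. While they memorize, the neurons move by order one in a random landscape of spin glass type, and we cannot solve that dynamics. The proof avoids doing so.

\noindent\emph{Step 1:} At infinite width, the output on one training example is a function of the data matrix with a very small Lipschitz constant. By exchangeability, examples with the same label have nearly the same output. The residual thus stays parallel to the centered label vector. Comparable losses across examples are familiar from the analysis of nearly orthogonal data with $d\gg n$ \cite{FCB22}. Here $n$ is much larger than $d$.

\noindent\emph{Step 2:} For such a residual, the fitted fraction of the labels divided by the norm of the second layer is essentially non-decreasing. This is a square loss analogue of the monotonicity of normalized margins \cite{LL20}. It turns a short-time estimate into exponential decay at rate $d/n$, down to a polynomially small residual.

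\noindent\emph{Step 3:} We bound from below the smallest eigenvalue of the tangent kernel of the \emph{trained} network. The tool is an interpolation inequality of Landau--Kolmogorov type, applied to a neuron's gradient as a function of its initial condition. A standard local argument \cite{OS19} then covers all later times.

\noindent\emph{Step 4:} Above the threshold, we compare each neuron with a shadow neuron that sees the same residual but is confined to $U^\perp$. A two-point coupling in the spirit of \cite{JGN17} shows that many neurons escape from their shadows. The energy they dissipate controls the test error.

Constants $c,C,\eta>0$ depend only on $\sigma$ and the law of $(z,y)$. An event holds with high probability if its probability, over data and initialization, tends to one as $d\to\infty$.

\subsection{Training below the threshold}

\begin{theorem}\label{thm:below}
There are constants $c,C$ such that, if
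\[
Cd\le n\le c\,d(\log d)^{2/3},\qquad n^C\le m\le\infty,
\]
then the following hold with high probability.
\begin{itemize}
\item[$(a)$] GF converges to a network with zero train error, and $\hR(t)\le Ce^{-ctd/n}+d^{-1/4}$ for all $t$.
\item[$(b)$] The limit satisfies $c\sqrt{n/d}\le\frac1m\sum_i|a_i(\infty)|\le C\sqrt{n/d}$.
\item[$(c)$] Simultaneously for all $t\in[0,\infty]$,
\[
\frac1m\sum_{i=1}^m\|U^\sT w_i(t)\|^2\le d^{-1/2},\qquad \Var_x f_t(x)\le d^{-1/2},\qquad R(t)\ge\frac12-d^{-1/4}.
\]
\end{itemize}
\end{theorem}

The trained network thus fits every label and is nearly constant on fresh inputs. The theorem makes no assumption on $\Gamma$. It includes noiseless labels, and every sufficiently large fixed value of $n/d$.

\subsection{Training above the threshold}

\begin{theorem}\label{thm:above}
Assume that $\Gamma$ has a positive eigenvalue. There are constants $\eta,C$ with the following property. Let $n^C\le m\le\infty$, and let $t_*$ be the first time at which $\hR(t)=\hR(0)-\eta$.
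\begin{itemize}
\item[$(a)$] If $n\ge Cd(\log d)^{2/3}$, then with high probability
\[
R(t_*)\le\frac12\E y^2-\frac\eta2,\qquad t_*\asymp\min\big\{\log d,\ (n/d)^{1/4}\sqrt{\log d}\big\}.
\]
\item[$(b)$] If the second layer is frozen at $a_i=1$, the same bound on $R(t_*)$ holds for all $n\ge Cd$, with $t_*\asymp\log d$.
\end{itemize}
\end{theorem}

The stopping time $t_*$ is computed from the training data alone. Part $(b)$ is in line with \cite{KJW26,MW26}, and we include it for comparison.

\begin{remark}
Theorem~\ref{thm:above} is proved for all centered labels with $|y|\le1$. Binary labels are needed only in Theorem~\ref{thm:below}.

Both theorems also apply to an activation that is not even, if each example $(y_j,x_j)$ is accompanied by $(y_j,-x_j)$ and the neurons are initialized in pairs $\pm w$. The flow then coincides with the one for the even part of $\sigma$, to which the assumptions refer.
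\end{remark}

\section{Discussion}\label{sec:disc}

\noindent{\bf A finite budget for feature learning.}
Below the threshold, the entire training run amplifies the initial overlap of a typical neuron by at most $\exp\{C(n/d)^{3/2}\}$, up to a small power of $d$. Training for longer does not help, because the residual is gone. This answers the questions of the introduction.

\noindent{\sf Q1}: Below the threshold, GF interpolates at rate $d/n$ with second-layer weights of order $\sqrt{n/d}$. These are the scales predicted in \cite{MU25}. The interpolator does not generalize.

\noindent{\sf Q2}: A useful stopping time exists above a threshold of order $d(\log d)^{2/3}$, and does not exist below it. In particular, for slowly learned targets, no fixed value of $n/d$ is large enough for learning to precede overfitting.

\noindent{\sf Q3}: Training the second layer raises the sample complexity by an unbounded factor.

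\noindent{\bf Small initial complexity is not enough.}
A large initialization is known to suppress feature learning \cite{COB19,WGL20,MU25}. Here the initialization has the mean field scale, and the dynamics itself creates the large weights. Above the threshold the same growth has a benefit: it shortens the learning time from $\log d$ to as little as $(\log d)^{2/3}$.

\noindent{\bf Limitations.}
The constants in the two thresholds are not matched. Theorem~\ref{thm:above} gives a constant improvement of the test error at time $t_*$, and says nothing about later times. Theorem~\ref{thm:below} concerns the square loss of the trained predictor, and does not exclude recovering $U$ by post-processing the weights. Our widths are much larger than the widths $m\asymp n/d$ of \cite{MU25}. We leave open whether Theorem~\ref{thm:below} extends to those widths, to real-valued labels, or to general activations without symmetrization.

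\appendix

\section{Setting}\label{app:setting}

Because of the intercept, we may assume $\E\sigma(G)=0$. Outside Appendix~\ref{app:lower}, the labels need only satisfy $|y|\le1$, $\E y=0$ and $\E y^2>0$. We take $d$ large, and we assume that
\[
\eps:=\sqrt{d/n}\vee(\log d)^{-2}
\]
is below a small constant.

We use Hoeffding's and Bernstein's inequalities, Gaussian concentration, and covering number bounds \cite{Ver18}. For $\omega$ uniform on $\Sp^{d-1}$, we use the Poincar\'e inequality $\Var\,\phi(\omega)\le\E\|\nabla\phi\|^2/(d-1)$. We also use that an $L$-Lipschitz function of $\omega$ deviates from its mean by more than $Lt$ with probability at most $2e^{-cdt^2}$.

\subsection{Equations of motion}

Let $X\in\R^{n\times d}$ be the data matrix. We also write $y\in\R^n$ for the label vector and $\bar y$ for its mean. On $\R^n$ we use $\<g,g'\>_n=\frac1n\sum_jg_jg'_j$ and its norm $\|\cdot\|_n$. The projection $\Pi$ subtracts the mean, and $\odot$ is the entrywise product. For $g\in\R^n$ define
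\[
H_g(w)=\<g,\sigma(Xw)\>_n,\qquad \nabla_SH_g=(I-ww^\sT)\nabla H_g,\qquad V_g(a,w)=\big(H_g(w),\,a\nabla_SH_g(w)\big).
\]
The population counterpart of $H_y$ is $\oH(w)=\E[y\,\sigma(\<w,x\>)]$.

From now on $\theta=(a,w)$ denotes one neuron, indexed by its initial direction $\omega$. We write $\sE,\sP$ for the uniform average and measure over $\omega$. We write $\sE_m,\sP_m$ for their empirical versions on $\omega_i=w_i(0)$, with $\sE_\infty=\sE$. Then GF reads
\begin{equation}\label{eq:flow}
\dot\theta_t=V_{r_t}(\theta_t),\quad\theta_0=(1,\omega),\qquad r_t=\Pi(y-F_t),\quad F_t=\sE_m[a_t\sigma(Xw_t)].
\end{equation}
Since $\|r_t\|_n$ is non-increasing and $|\dot a|\le C\|r\|_n$, there is a unique global solution. Given the path $r$, the first equation defines $\theta_t(\omega)$ for every $\omega$, smoothly in $\omega$. Since $H_g$ is even, $w_t$ is an odd function of $\omega$.

Put $\tau=\|\Pi y\|_n$, $D=\frac12(\tau^2-\|r\|_n^2)$ and $A=(\sE_ma^2)^{1/2}$. Direct computation gives
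\begin{equation}\label{eq:ident}
\begin{gathered}
D=\<\Pi y,F\>_n-\tfrac12\|\Pi F\|_n^2,\qquad \dot D=\sE_m\|\dot\theta\|^2\ge\dot A^2,\\
A\dot A=\<r,F\>_n=D-\tfrac12\|\Pi F\|_n^2 .
\end{gathered}
\end{equation}

Let $\|H\|_{C^2}$ be the supremum of $|H|+\|\nabla H\|+\|\nabla^2H\|_\op$ over the unit ball. Then
\[
\|H_g\|_{C^2}\le CN(g),\qquad\text{where}\quad N(g):=\sup_{\|u\|\le1}\frac1n\sum_j|g_j|\big(1+\<u,x_j\>^2\big).
\]
Let $\theta,\theta'\in\R\times\Sp^{d-1}$ and $\Delta=\theta-\theta'$. Taylor's formula and $\<w,w-w'\>=\|w-w'\|^2/2$ give
\begin{align}
\|V_g(\theta)-V_g(\theta')\|&\le C(1+|a'|)\|H_g\|_{C^2}\|\Delta\|,\label{eq:lip}\\
\big|\<\Delta,V_g(\theta)\>-aH_g(w)+a'H_g(w')\big|&\le C(1+|a'|)\|H_g\|_{C^2}\|\Delta\|^2.\label{eq:taylor}
\end{align}
Finally, the Hermite expansion of $\sigma$ starts at degree two, so $|\E\,\sigma(\<w,x\>)\sigma(\<w',x\>)|\le C\<w,w'\>^2$. Hence
\begin{equation}\label{eq:var}
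|\E[yf(x)]|\le(\Var_xf)^{1/2}\le C\big\|\sE_m[\,|a|\,ww^\sT]\big\|_F .
\end{equation}

\subsection{Uniform estimates}

Call a random unit vector $w$ \emph{spread} if its second moment matrix has Frobenius norm at most $d^{-1/4}$. Let $\Sp_0=\Sp^{d-1}\cap U^\perp$ be the \emph{equator}, and let $\nabla_0$ be the gradient on $\Sp_0$. Let $\tilde\omega\in\Sp_0$ be the normalized projection of $\omega$ onto $U^\perp$.

\begin{lemma}\label{lem:good}
With high probability the following hold.
\begin{itemize}
\item[$(a)$] $\|X\|_\op\le2\sqrt n$, and $N(g)\le C(\|g\|_n+\eps^2\|g\|_\infty)$ for all $g$.
\item[$(b)$] For $\psi\in\{\sigma,\sigma',\sigma'',(\sigma')^2,(\sigma'')^2\}$, $e\in\{0,1\}$ and $p\in\{0,1,2\}$, the empirical and population means of $y^e\psi(\<w,x\>)\<u,x\>^p$ differ by at most $C\eps$, uniformly in $\|w\|,\|u\|\le1$. In particular, $\|H_y-\oH\|_{C^2}\le C\eps$.
\item[$(c)$] If $\nu$ is the law of any spread vector, then $\|\int\sigma(Xw)\,\nu(\de w)\|_n\le C\eps$.
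\item[$(d)$] $\sE\|\nabla_0H_y(\tilde\omega)\|^2\ge cd/n$.
\item[$(e)$] $|\bar y|+\|F_0\|_n\le d^{-1/3}$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ The bound on $\|X\|_\op$ is standard. The convex set $\mathcal K=\{v:\frac1n\sum_jv_j^4\le16\}$ has Gaussian measure at least $1/2$. So for a fixed unit $u$, we have $\mathrm{dist}(Xu,\mathcal K)\le3\sqrt d$ except with probability $e^{-9d/2}$. Take a union bound over a $1/2$-net of size $5^d$. Its convex hull contains the ball of radius $1/2$. Hence for every $\|u\|\le1$ we can write $Xu=v+v'$ with $v\in2\mathcal K$ and $\|v'\|\le6\sqrt d$. Bound the contribution of $v$ by Cauchy--Schwarz, and that of $v'$ using $\|g\|_\infty$.

$(b)$ It suffices to take $u$ in a $1/4$-net of the sphere, of size $9^d$. For $\|w-w'\|\le h$, consider
\[
\xi=y^e\big(\psi(\<w,x\>)-\psi(\<w',x\>)\big)\<u,x\>^p .
\]
Since $\psi$ is bounded and Lipschitz, $\E|\xi|^q\le C^qq!\,h^2$ for all integers $q\ge2$. By Bernstein's inequality, its empirical mean deviates by at most $C(h\sqrt{t/n}+t/n)$, except with probability $2e^{-t}$. Chain from $w=0$ along $2^{-l}$-nets, with $t=Cld$, up to $l_0=\lceil\log_2(1/\eps)\rceil$. The total deviation, including that at $w=0$, is at most
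\[
C\sum_{l=1}^{l_0}\big(2^{-l}\sqrt l\,\eps+l\eps^2\big)\le C\eps .
\]
For the remaining increment, $\|w-w'\|\le\eps$, the vector $g=\psi(Xw)-\psi(Xw')$ has $\|g\|_n\le C\eps$ and $\|g\|_\infty\le C$. So $N(g)\le C\eps$ by $(a)$. The population increment is also $O(\eps)$.

$(c)$ Let $M=\lfloor\eps^{-2}\rfloor$. Let $\mathcal W$ be the set of $M\times d$ matrices $W$ with unit rows $w_i$ and $\|W\|_\op\le2$. Put $\psi_W(x)=\frac1M\sum_i\sigma(\<w_i,x\>)$.

We first use Maurey's sampling argument. If the rows are i.i.d.\ from $\nu$, then $\|WW^\sT-I\|_F^2$ has mean at most $M^2d^{-1/2}=o(1)$. Also $\|\psi_W(X)-\int\sigma(Xw)\nu(\de w)\|_n^2$ has mean at most $C/M$. It therefore suffices to show that $\sup_{\mathcal W}\|\psi_W(X)\|_n\le C/\sqrt M$.

Each $\psi_W$ is centered and $C/\sqrt M$-Lipschitz. Let $\|W-W'\|_\op\le h\le4$ and $\xi=\psi_W-\psi_{W'}$. Then
\[
\|\nabla\xi(x)\|\le\frac CM\big(h\sqrt M+\|(W-W')x\|\big).
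\]
So $\xi$ is $C\sqrt{h/M}$-Lipschitz on the convex set $\{\|(W-W')x\|\le4\sqrt{hM}\}$, whose complement has probability at most $e^{-2M/h}$. Thus $\xi$ is the sum of a $C\sqrt{h/M}$-Lipschitz function and a bounded function supported on that complement. Being centered, it has sub-Gaussian norm at most $C\sqrt{h/M}$.

A $2^{-l}$-net of $\mathcal W$ in operator norm has size at most $e^{ClMd}\le e^{Cln}$. By Bernstein's inequality for $\xi^2$, all links at level $l$ of the resulting chain satisfy $\|\xi(X)\|_n^2\le Cl2^{-l}/M$, except with probability $e^{-ln}$. Summing the norms over $l$ proves the claim.

$(d)$ Fix $\tilde\omega$ and condition on $(y,XU,X\tilde\omega)$. Then $\nabla_0H_y(\tilde\omega)$ is a centered Gaussian vector with covariance $n^{-1}\|y\odot\sigma'(X\tilde\omega)\|_n^2I_{d-k-1}$. So its squared norm is at least $cd/n$ with probability $1-o(1)$. By Fubini's theorem and Markov's inequality, with high probability this holds for half of all $\tilde\omega$.

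$(e)$ We have $\E\bar y^2\le1/n$, and $\E\|F_0\|_n^2\le C(1/d+1/m)$ by \eqref{eq:var}.
\end{proof}

We work on this event from now on. Since $\E[yf(x)]=\sE_m[a\oH(w)]$ and $b=\bar y-\frac1n\sum_jF_j$, parts $(b)$ and $(e)$ give
\begin{equation}\label{eq:corr}
\big|\<\Pi y,F\>_n-\E[yf(x)]\big|+|b|\le C\eps\,\sE_m|a|+d^{-1/3}.
\end{equation}
Since $r-y=-\bar y\mathbf 1-\Pi F$, part $(a)$ gives
\begin{equation}\label{eq:Nbound}
N(r-y)\le C\big(d^{-1/3}+\|\Pi F\|_n+\eps^2\sE_m|a|\big).
\end{equation}

\section{Dynamical regimes: The early phase}\label{app:early}

This appendix is used for both theorems. Let $\lambda$ be the largest eigenvalue of $\Gamma$ if that is positive, and let $\lambda=1$ otherwise. Fix $\gamma\in(0,1/2]$ and $K\ge1$. Then take $\mu>0$ small, and assume that $\eps$ is small compared with $\mu$. Unnumbered constants may depend on $K$. Numbered constants $c_0,C_0,\dots$ depend on none of $\gamma,K,\mu$.

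Let $C_0$ be twice the constant in Lemma~\ref{lem:good}$(c)$, and set
\[
B_0=(1+\eps\log d)^{1/2},\qquad T=K\log d/B_0,\qquad B=4+C_0\eps T .
\]
Then $B\le CB_0$ and $BT\le C\log d$.

\subsection{Shadow neurons}

Since $\E y=0$ and $\sigma$ is even, for $w\in\Sp_0$ we have
\begin{equation}\label{eq:saddle}
\oH(w)=0,\qquad\nabla\oH(w)=0,\qquad\nabla^2\oH(w)=U\Gamma U^\sT .
\end{equation}
The third derivative of $\oH$ is bounded in operator norm, uniformly in $d$.

Let $\mathcal P$ be the set of paths $g:[0,T]\to\R^n$ that are $d$-Lipschitz in $\|\cdot\|_n$ and satisfy $\|g_t\|_n\le2$ and $N(g_t-y)\le\mu$. For such paths, $\|H_{g_t}-\oH\|_{C^2}\le C\mu$. Given $g\in\mathcal P$, the \emph{shadow} $\tilde\theta=(\tilde a,\tw)$ of $\omega$ solves
\[
\dot{\tilde a}=H_{g_t}(\tw),\qquad\dot{\tw}=[\tilde a]_B\,\nabla_0H_{g_t}(\tw),\qquad\tilde\theta_0=(1,\tilde\omega),
\]
where $[\,\cdot\,]_B$ is truncation to $[-B,B]$. Put $\oa_t=\sE\tilde a_t$. The \emph{truncated neuron} solves the same equations with $\nabla_S$ in place of $\nabla_0$, starting from $(1,\omega)$.

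By Gronwall's inequality, both are $d^C$-Lipschitz functions of $(g,t)$, where paths are compared in $\sup_t\|\cdot\|_n$. This lets us pass from $\sE$ to $\sE_m$ even when $g$ depends on the $\omega_i$.

\begin{lemma}\label{lem:transfer}
Condition on the data. Let $\phi(g,t,\omega)$ be bounded by $C$ and $d^C$-Lipschitz in $(g,t)$. If $m\ge n^{C'}$ with $C'$ large enough, then $\sup_{g,t}|\sE_m\phi-\sE\phi|\le d^{-2}$ with probability at least $1-e^{-d}$.
\end{lemma}

\begin{proof}
Discretizing time and values shows that $\mathcal P\times[0,T]$ has a $d^{-C-3}$-net of log-cardinality at most $nd^{C+6}$. Apply Hoeffding's inequality on the net.
\end{proof}

Let $\iota=d^{-1/2+C\mu}$ with $C$ large. Call $\omega$ \emph{typical} for $g$ if
\begin{equation}\label{eq:typical}
\|\omega-\tilde\omega\|+\sup_{t\le T}\big(|\tilde a_t-\oa_t|+\|U^\sT\nabla H_{g_t}(\tw_t)\|\big)\le\iota .
\end{equation}

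\begin{lemma}\label{lem:shadow}
With high probability the following hold for all $g\in\mathcal P$ and $t\le T$. The vector $\tw_t$ is spread under $\sP$ and under $\sP_m$. Atypical $\omega$ have mass at most $1/d$ under both measures. Finally, $|\de\oa_t/\de t|\le C_0\eps$.
\end{lemma}

\begin{proof}
On the equator $H_{g_t}=H_{g_t}-\oH$. So $\tilde\theta_t$ is Lipschitz in $\tilde\omega$ with constant $e^{C\mu BT}\le d^{C\mu}$. Both $\tw_t$ and $U^\sT\nabla H_{g_t}(\tw_t)$ are odd in $\tilde\omega$, and hence centered.

The Poincar\'e inequality gives $\|\sE\tw_t\tw_t^\sT\|_F^2\le\|\sE\tw_t\tw_t^\sT\|_\op\le d^{-1+C\mu}$. The derivative of $\oa_t$ equals $\<g_t,\sE\sigma(X\tw_t)\>_n$, which Lemma~\ref{lem:good}$(c)$ bounds by $C_0\eps$.

Apply concentration on the sphere along a time grid of mesh $d^{-3}$. This bounds the left side of \eqref{eq:typical} by $\iota/2$ outside a set of $\sP$-mass $d^{-2}$.

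For $\sP_m$, apply Lemma~\ref{lem:transfer} to the entries of $\tw_t\tw_t^\sT$. Apply it also to a ramp function of the left side of \eqref{eq:typical}, rising from $0$ at $\iota/2$ to $1$ at $\iota$.
\end{proof}

In particular, truncation is inactive for typical shadows. Now let
\[
t^\dagger=T\wedge\inf\{t:N(r_t-y)\ge\mu\},\qquad g_t=r_{t\wedge t^\dagger}.
\]
By \eqref{eq:Nbound}, $t^\dagger>0$. On $[0,T]$ every neuron has $|a|\le C\log d$, so $\|\dot r\|_n\le C\log^2d$ and $g\in\mathcal P$. From here on, shadows refer to this path.

Let $\sG(a,w)=(0,U\Gamma U^\sT w)$. Suppose that $\omega$ is typical, $t\le t^\dagger$ and $\oa_t\ge1/2$. By \eqref{eq:saddle}, the Jacobian of $V_{r_t}$ satisfies
\begin{equation}\label{eq:jac}
\|\partial V_{r_t}(\theta)-\oa_t\sG\|_\op\le C\oa_t\big(\mu+\|\theta-\tilde\theta_t\|\big)\qquad\text{if }\|w\|\le1,\ \|\theta-\tilde\theta_t\|\le1.
\end{equation}
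By \eqref{eq:typical}, the velocity of the shadow differs from $V_{r_t}(\tilde\theta_t)$ by at most $C\oa_t\iota$. Introduce the clock $s=\int_0^t\oa$, and let $\Delta=\theta-\tilde\theta$. As long as $\|\Delta\|\le1$,
\begin{equation}\label{eq:lin}
\frac{\de\Delta}{\de s}=\sG\Delta+O\big((\mu+\|\Delta\|)\|\Delta\|+\iota\big),\qquad\|\Delta_0\|\le\iota .
\end{equation}
Let $t_\pm$ be the first time at which $s=s_\pm:=(1\pm\gamma)\log d/(2\lambda)$, with $t_\pm=\infty$ if there is none.

\subsection{Growth of the second layer}

\begin{proposition}\label{prop:early}
Let $t_0=c_0/\eps$, with $c_0$ small enough.
\begin{itemize}
\item[$(a)$] For $t\le t^\dagger\wedge t_-$, and as long as $\oa\ge1/2$, typical neurons have $\|\Delta\|\le d^{-\gamma/4}$. Moreover $|A-\oa|\le d^{-\gamma/5}$ and $\|F\|_n+N(r-y)\le C_1\eps A$.
\item[$(b)$] If $t_0\le t^\dagger\wedge t_-$, then $D(t_0)\ge c_1\eps$ and $A(t_0)\in[1/2,2]$.
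\item[$(c)$] If $\eps B$ is small enough, then $\oa_t\ge\max\{0.8,\,c_2(1+\eps t)\}$ for all $t\le t^\dagger\wedge t_-$.
\end{itemize}
\end{proposition}

\begin{proof}
$(a)$ We have $\sG\preceq\lambda I$. While $\|\Delta\|\le\mu$, Eq.~\eqref{eq:lin} gives
\[
\|\Delta\|\le C\iota\,e^{(\lambda+C\mu)s_-}\le d^{-\gamma/4}.
\]
Atypical neurons have mass at most $1/d$ and $|a|\le C\log d$. Hence both $|A-\oa|$ and $\|F-\oa\,\sE_m\sigma(X\tw)\|_n$ are at most $d^{-\gamma/5}$. Conclude by Lemma~\ref{lem:good}$(c)$ and \eqref{eq:Nbound}.

$(b)$ In this part, $K$ affects only terms that are negative powers of $d$. Since $t_0\le T$, we have $\eps=\sqrt{d/n}$. For $t\le t_0$ we have $|\oa-1|\le C_0c_0\le0.1$, so $(a)$ applies and $\|H_r-\oH\|_{C^2}\le C\eps$. Every shadow therefore moves by at most $Cc_0$. The map $\nabla_0H_y$ is $C\eps$-Lipschitz on $\Sp_0$. For small $c_0$, Lemma~\ref{lem:good}$(d)$ gives
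\[
\sE\|\nabla_0H_y(\tw_t)\|^2\ge c\eps^2 .
\]

We next replace $y$ by $r_t$. The vector $\zeta=(r_t-y)/\eps$ has $\|\zeta\|_n+N(\zeta)\le C$. Let $w^*$ be the image of $\tw_t$ under gradient ascent of $H_\zeta$ on $\Sp_0$, run for unit time. It is an odd $Cd^{C\mu}$-Lipschitz function of $\tilde\omega$, so it is spread. Along this ascent the gradient norm changes by a bounded factor. Lemma~\ref{lem:good}$(c)$ thus gives
\[
c\,\sE\|\nabla_0H_\zeta(\tw_t)\|^2\le\sE\big[H_\zeta(w^*)-H_\zeta(\tw_t)\big]\le C\eps .
\]
Hence $\sE\|\nabla_0H_{r_t-y}(\tw_t)\|^2\le C\eps^3$, and so $\sE\|\nabla_0H_{r_t}(\tw_t)\|^2\ge c\eps^2$.

By Lemma~\ref{lem:transfer} the same holds under $\sE_m$. By $(a)$ it follows that $\dot D\ge\sE_m\|\dot w\|^2\ge c\eps^2$ on $[0,t_0]$. Integrate, using $|D(0)|\le2d^{-1/3}$.

$(c)$ The claim is clear for $t\le t_0$. Afterwards consider $e=D/A$, which starts from $e(t_0)\ge c_1\eps/2$. While $e\ge c_1\eps/4$ and $\oa\ge1/2$, Eq.~\eqref{eq:ident} and $(a)$ give
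\[
\dot A=e-\frac{\|\Pi F\|_n^2}{2A}\ge e-C_1^2\eps^2B\ge\frac{c_1\eps}8,\qquad
\dot e\ge\frac{\dot A}{A^2}(A\dot A-D)\ge-C_1^2\eps^2\dot A .
\]
So $A$ increases, and $e$ decreases by at most $C_1^2\eps^2B<c_1\eps/4$. Both conditions therefore persist, and the claim follows.
\end{proof}

\section{Lower bounding the sample complexity}\label{app:lower}

In this appendix $y\in\{\pm1\}^n$, $\eps^2=d/n$, and $\eps^{-3}\le\beta\log d$ for a small constant $\beta$. We write $\Lambda$ for $d^{C\beta}$, where $C$ does not depend on $\beta$ and may change at each occurrence. Thus $\Lambda$ absorbs $e^{C\eps^{-3}}$ and powers of $\log d$. We take $m=\infty$ until Section~\ref{app:finite}.

Apply Proposition~\ref{prop:early} with $K=1$ and $\gamma=1/2$. We have $t_0\le(\log d)^{1/3}$, which is smaller than $T$ and $t_-$. Part $(a)$ shows that $t^\dagger>t_0$. So part $(b)$ gives
\begin{equation}\label{eq:seed}
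D(t_0)\ge c_1\eps,\qquad A(t_0)\in[1/2,2].
\end{equation}

With high probability we also have $\|x_j\|^2\in[d/2,2d]$, $\|U^\sT x_j\|\le\log d$, and $|\<x_j,x_l\>|\le\sqrt d\log d$ for all $j\ne l$. Moreover,
\begin{equation}\label{eq:gram}
\Big\|\sum_jg_jx_jx_j^\sT-\nu I\Big\|_F^2\ge\frac{d^2}{10}\sum_jg_j^2\qquad\text{for all }g\in\R^n,\ \nu\in\R .
\end{equation}
This is a case of the Gram matrix bound of \cite{GMMM21}, and it has a short proof. Let $Q_j$ be the traceless part of $x_jx_j^\sT$, scaled to unit Frobenius norm. The $Q_j$ are i.i.d.\ and isotropic in a space of dimension of order $d^2$, and $\E\<Q_1,Q_2\>^4\le Cd^{-4}$. The off-diagonal part $\mathsf M$ of their Gram matrix therefore has $\E\,\mathrm{tr}\,\mathsf M^4\le Cn^4d^{-6}+Cn^3d^{-4}\to0$. Projecting onto traceless matrices gives \eqref{eq:gram}.

\subsection{Examples with the same label have the same residual}

Put $T_1=d^{1/10}$ and
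\[
\orho(t)=C_3e^{-c_3\eps^2t}+d^{-1/8},\qquad c_3=c_1^2/16,\quad C_3=5+2\|\sigma\|_\infty .
\]
Then $\int_0^{T_1}\orho\le C\eps^{-2}$. For fixed $y$ and $t\le T_1$, let $\mathcal G_t$ be the set of matrices $X$ such that
\[
\|X\|_\op\le2\sqrt n,\qquad\max_j\|x_j\|^2\le2d,\qquad\|r_{t'}\|_\infty\le\orho(t')\ \text{ for all }t'\le t.
\]
The next two lemmas are deterministic and do not use Lemma~\ref{lem:good}. Note that $N(g)\le5\|g\|_\infty$ when $\|X\|_\op\le2\sqrt n$.

\begin{lemma}\label{lem:poincare}
Let $X\in\mathcal G_t$. Then $a^*:=\sup_{t'\le t}|a_{t'}|$ is at most $C\eps^{-2}$ for all $\omega$. It is at most $C/\eps$ outside an \emph{exceptional} set of mass at most $e^{-\sqrt d}$. The quantity
\[
\ell(\omega)=\exp\Big(C\int_0^t(1+|a|)\,\orho\Big)
\]
is at most $\Lambda$ for non-exceptional $\omega$, and $\sE\ell^8\le\Lambda$. The singular values of $\partial\theta_t/\partial\omega$ lie in $[1/\ell,\ell]$. Finally, $\Var_\omega(a_t)\le\Lambda/d$, and
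\begin{equation}\label{eq:odd}
\sE\,\phi(w_t)^2\le\Lambda L^2/d\qquad\text{for every odd $L$-Lipschitz }\phi .
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from $|\dot a|\le C\orho$. Split $[0,t]$ into intervals of length $\eps^{-2}$. On the interval starting at $t'$, Cauchy--Schwarz and \eqref{eq:ident} give $\int\sE\|\dot\theta\|\le\orho(t')/\eps$. Summing over intervals, $\sE a^*\le C'/\eps$.

The function $a^*\wedge(2C'/\eps)$ is Lipschitz in $\omega$ with constant $e^{C\eps^{-3}}\le\Lambda$. Indeed, if one of two neurons stays below the cutoff, use it as $\theta'$ in \eqref{eq:lip} and apply Gronwall's inequality. Concentration on the sphere then bounds the exceptional mass.

The bounds on $\ell$ follow, since $\ell\le\exp(C\log^2d)$ everywhere. The singular values are controlled by $\|\partial V_r\|_\op\le C(1+|a|)\orho$. The last two claims follow from the Poincar\'e inequality, because $\phi(w_t)$ is odd in $\omega$.
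\end{proof}

\begin{lemma}\label{lem:stab}
Let $\|X\|_\op\le2\sqrt n$, and let $\theta,r$ solve \eqref{eq:flow} with $m\le\infty$. Suppose that $\theta'\in\R\times\Sp^{d-1}$ satisfies
\[
\dot\theta'=V_{r'}(\theta')+\mathsf e,\qquad r'=\Pi\big(y-\sE_m[a'\sigma(Xw')]-\xi\big).
\]
Then $\Delta=\theta-\theta'$ satisfies
\[
\frac{\de}{\de t}\sE_m\|\Delta\|^2\le C\big(\|r\|_\infty+\|r'\|_\infty\big)\,\sE_m\big[(1+|a'|)\|\Delta\|^2\big]+\|\xi\|_n^2+2\,\sE_m\big[\|\Delta\|\|\mathsf e\|\big].
\]
\end{lemma}

\begin{proof}
Write $\dot\Delta=V_{r-r'}(\theta)+[V_{r'}(\theta)-V_{r'}(\theta')]-\mathsf e$. Use \eqref{eq:lip} for the bracket. By \eqref{eq:taylor}, up to an error of the stated form, $\sE_m\<\Delta,V_{r-r'}(\theta)\>$ equals
\[
\big\<r-r',F-\sE_m[a'\sigma(Xw')]\big\>_n=-\|r-r'\|_n^2+\<r-r',\xi\>_n\le\|\xi\|_n^2/4.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:equal}
Let $O_j$ be one of $F_{t,j}$, $\sE\sigma'(\<w_t,x_j\>)^2$ and $\sE\sigma''(\<w_t,x_j\>)^2$. With high probability, $|O_j-O_l|\le d^{-2/5}$ for all $j,l$ with $y_j=y_l$ and all $t\le T_1$ with $X\in\mathcal G_t$.
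\end{lemma}

\begin{proof}
\noindent{\bf Dependence on the data.}
Fix $y$ and $t$. Let $X,X'\in\mathcal G_t$ generate the flows $\theta,\theta'$, and put $S=X'-X$. Lemma~\ref{lem:stab} applies with $\xi=\sE[a'(\sigma(X'w')-\sigma(Xw'))]$ and
\[
\|\mathsf e\|\le\Lambda\Big(\orho\,\|Sw'\|_n+\frac1n\big\|S^\sT\big(r'\odot\sigma'(X'w')\big)\big\|\Big).
\]
The coordinates of $Sw'$ and of $S^\sT(r'\odot\sigma'(X'w'))$ are odd in $w'$. Their squared Lipschitz constants sum to at most $\|S\|_F^2$ and $Cn\orho^2\|S\|_F^2$, respectively. By \eqref{eq:odd},
\[
\|\xi\|_n^2+\orho^{-2}\,\sE\|\mathsf e\|^2\le\Lambda\|S\|_F^2/(nd).
\]
Now use $2\|\Delta\|\|\mathsf e\|\le\orho\|\Delta\|^2+\|\mathsf e\|^2/\orho$. Non-exceptional neurons give the Gronwall rate $C\orho/\eps$, whose integral is at most $C\eps^{-3}$. Exceptional neurons contribute at most $\Lambda e^{-\sqrt d}$ to the derivative. Hence
\[
\sE\|\Delta_t\|^2\le\Lambda T_1\|S\|_F^2/(nd)+d^{-10}.
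\]
Using \eqref{eq:odd} once more for $\<w',x_j'-x_j\>$, we get
\[
|O_j(X)-O_j(X')|\le\Lambda\Big(\sqrt{d\,\sE\|\Delta_t\|^2}+\frac{\|S\|_F}{\sqrt d}\Big)\le L\|S\|_F+d^{-1},\qquad L:=d^{-0.44}.
\]
So $\widehat O(X)=\inf_{X'\in\mathcal G_t}\{O_j(X')+L\|X-X'\|_F\}$ is $L$-Lipschitz on $\R^{n\times d}$, and it is within $1/d$ of $O_j$ on $\mathcal G_t$.

\noindent{\bf Exchangeability.}
Let $\pi$ swap rows $j$ and $l$. Since $y_j=y_l$, the set $\mathcal G_t$ is invariant under $\pi$, and $O_l(X)=O_j(\pi X)$.

Write $X=ZU^\sT+X^\perp$ with $Z=XU$, and condition on $(y,Z)$. The matrix $X^\perp$ is standard Gaussian on its subspace and has the same law as $\pi X^\perp$. So $\widehat O(X)$ and $\widehat O(ZU^\sT+\pi X^\perp)$ have the same mean. They differ by at most $2L\log d$, except with probability $4e^{-(\log d)^2/2}$. The second of them differs from $\widehat O(\pi X)$ by at most $L\|Z-\pi Z\|_F\le3L\log d$.

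Take a union bound over $j,l$ and over a time grid of mesh $d^{-2}$. Between grid points, use that $O_j$ is $d$-Lipschitz in time as long as $X\in\mathcal G_t$.
\end{proof}

\subsection{Decay of the residual}

\begin{lemma}\label{lem:decay}
With high probability $X\in\mathcal G_{T_1}$, and $\rho_t:=\|r_t\|_n\le2e^{-c_3\eps^2t}\vee d^{-1/7}$ for all $t\le T_1$.
\end{lemma}

\begin{proof}
Work on the maximal time interval on which $X\in\mathcal G_t$. The projection of $r$ onto $\mathrm{span}(\mathbf 1,y)$ replaces each entry by its class average. It is a multiple of $\Pi y$, because $r\perp\mathbf 1$. By Lemma~\ref{lem:equal}, it differs from $r$ by at most $d^{-2/5}$ in each entry. Hence
\begin{equation}\label{eq:sup}
\|r\|_\infty\le2\rho+d^{-2/5}.
\end{equation}
While $\rho\ge d^{-1/7}$, we also get $|\<r,\Pi y\>_n|\ge\tau\rho(1-d^{-1/2})$. This inner product is positive at $t=0$, so it stays positive.

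For $t\ge t_0$, Eq.~\eqref{eq:seed} gives $\tau-\rho\ge c_1\eps$. Therefore, while $\rho\ge d^{-1/7}$,
\begin{equation}\label{eq:AA}
A\dot A=\<r,\Pi y\>_n-\rho^2\ge(1-d^{-1/3})\,\rho\,(\tau-\rho)>0 .
\end{equation}
Combining this with $-\rho\dot\rho=\dot D\ge\dot A^2$ gives
\[
\frac{\de}{\de t}\log(\tau-\rho)\ge(1-d^{-1/3})\frac{\de}{\de t}\log A .
\]
Since $A\le\Lambda$, integrating from $t_0$ yields $(\tau-\rho)/A\ge c_1\eps/3$. Then \eqref{eq:AA} gives $\dot A\ge c_1\eps\rho/4$, and hence $\dot\rho\le-c_3\eps^2\rho$.

As $\rho$ is non-increasing and $\eps^2t_0$ is small, this proves the bound on $\rho$. By \eqref{eq:sup}, we then have the strict inequality $\|r_t\|_\infty<\orho(t)$ throughout the maximal interval. That interval must therefore be $[0,T_1]$.
\end{proof}

\subsection{The tangent kernel after training}

\begin{lemma}\label{lem:PL}
With high probability, $\sE\|V_\zeta(\theta_t)\|^2\ge\|\zeta\|_n^2/\Lambda$ for all $\zeta\in\R^n$ and all $t\in[T_1/2,T_1]$.
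\end{lemma}

\begin{proof}
Write $w=w_t$, $\sigma_j'=\sigma'(\<w,x_j\>)$ and $\sigma_j''=\sigma''(\<w,x_j\>)$. Let $\psi$ be $(\sigma')^2$ or $(\sigma'')^2$, so that $\E\psi(G)>0$. By Lemma~\ref{lem:good}$(b)$,
\[
\frac1n\sum_j(1\pm y_j)\psi(\<w,x_j\>)\ge\E\psi(G)-C\eps-C\|U^\sT w\| .
\]
Average over $\omega$ using \eqref{eq:odd}, and then apply Lemma~\ref{lem:equal}. This gives
\begin{equation}\label{eq:diag}
\sE(\sigma_j')^2\ge c,\qquad\sE(\sigma_j'')^2\ge c\qquad\text{for every }j .
\end{equation}
Let $\kappa$ be the minimum of $\sE\|\nabla_SH_\zeta(w)\|^2$ over $\|\zeta\|_n=1$, and let $\zeta$ be a minimizer. We first show that $\kappa\ge1/\Lambda$.

\noindent{\bf The minimizer is delocalized.}
The eigenvector equation is $\kappa\zeta_j=\sE[\sigma_j'\<x_j,\nabla_SH_\zeta\>]$, where
\[
\<x_j,\nabla_SH_\zeta\>=\frac{\|x_j\|^2}n\zeta_j\sigma_j'+\frac1n\sum_{l\ne j}\zeta_l\<x_j,x_l\>\sigma_l'-\<x_j,w\>\<w,\nabla H_\zeta\>.
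\]
The middle term is odd in $w$ and $C\sqrt d\log d$-Lipschitz. The last term is at most $C|\<x_j,w\>|$ in absolute value. By \eqref{eq:odd}, both have second moment at most $\Lambda$. By \eqref{eq:diag}, either $\kappa\ge c\eps^2$ or $\|\zeta\|_\infty\le\Lambda$. We may assume the latter.

\noindent{\bf Interpolation.}
Let $u$ be a uniform unit vector orthogonal to $\omega$, and include it in $\sE$. Put
\[
\omega(h)=\omega\cos h+u\sin h,\qquad\phi(h)=\nabla_SH_\zeta\big(w_t(\omega(h))\big).
\]
Superscripts $(1)$ and $(2)$ denote derivatives in $h$ at $h=0$. Since $\omega(h)$ is uniform for each $h$, the quantity $\sE\|\phi(h)\|^2=\kappa$ is constant. Differentiating twice gives
\begin{equation}\label{eq:landau}
\sE\|\phi^{(1)}\|^2=-\sE\<\phi,\phi^{(2)}\>\le\big(\kappa\,\sE\|\phi^{(2)}\|^2\big)^{1/2}.
\end{equation}

\noindent{\bf Upper bound on $\phi^{(2)}$.}
At all times up to $t$ we have $\|\theta^{(1)}\|\le\ell$. Given $\omega$, each $\<x_j,w^{(1)}\>$ is linear in $u$ and has sub-Gaussian norm at most $C\ell$. So $\|Xw^{(1)}\|_\infty^2$ has conditional $L^2$ norm at most $C\ell^2\log d$.

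Since $\nabla^3H_g[v,v]=\frac1nX^\sT(g\odot\sigma'''(Xw)\odot Xv\odot Xv)$, we have
\[
\big\|\partial^2V_g[\theta^{(1)},\theta^{(1)}]\big\|\le C(1+|a|)\|g\|_\infty\big(\|\theta^{(1)}\|^2+\|Xw^{(1)}\|_\infty^2\big).
\]
The second derivative solves $\dot\theta^{(2)}=\partial V_r\,\theta^{(2)}+\partial^2V_r[\theta^{(1)},\theta^{(1)}]$, with $\|\theta_0^{(2)}\|=1$. Its conditional $L^2$ norm is therefore at most $C\ell^4\log d$. The same derivative bounds for $H_\zeta$, with $\|\zeta\|_\infty\le\Lambda$, give $\sE\|\phi^{(2)}\|^2\le\Lambda\,\sE\ell^8\le\Lambda$.

\noindent{\bf Lower bound on $\phi^{(1)}$.}
We have $\phi^{(1)}=Jw^{(1)}$, where
\[
J=\nabla^2H_\zeta-\nu I-w\big(\nabla H_\zeta+\nabla^2H_\zeta\,w\big)^\sT,\qquad\nu=\<w,\nabla H_\zeta\>.
\]
Each of the three terms has operator norm at most $\Lambda$, and the last has rank at most one.

The tangent vectors $u$ with $a^{(1)}=0$ form a space of dimension at least $d-2$. On it, $\|w^{(1)}\|\ge\|u\|/\ell$. Let $P$ project onto its image under $u\mapsto w^{(1)}$, which has codimension at most two. Then
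\[
\sE\big[\|\phi^{(1)}\|^2\,\big|\,\omega\big]\ge\frac{\|JP\|_F^2}{d\,\ell^2},\qquad\|JP\|_F^2\ge\frac12\|\nabla^2H_\zeta-\nu I\|_F^2-\Lambda .
\]
By \eqref{eq:gram}, $\|\nabla^2H_\zeta-\nu I\|_F^2\ge\frac{d^2}{10n^2}\sum_j\zeta_j^2(\sigma_j'')^2$. By \eqref{eq:diag}, the integral of this over non-exceptional $\omega$ is at least $cd\eps^2$, which is much larger than $\Lambda$. Hence $\sE\|\phi^{(1)}\|^2\ge1/\Lambda$, and \eqref{eq:landau} gives $\kappa\ge1/\Lambda$.

\noindent{\bf Second-layer weights.}
For $t\ge T_1/2$ we have $\rho\le d^{-1/7}$. So $\|F\|_n\ge1/2$, and hence $A\ge c$. Since $\Var_\omega(a_t)\le\Lambda/d$, we get $|a_t|\ge c/2$ outside a set of mass $\Lambda/d$. For every $\zeta$ we have $\|\nabla_SH_\zeta\|\le C\|\zeta\|_n$. Therefore
\[
\sE\|V_\zeta(\theta_t)\|^2\ge\sE\big[a_t^2\|\nabla_SH_\zeta(w)\|^2\big]\ge c(\kappa-\Lambda/d)\|\zeta\|_n^2 .\qedhere
\]
\end{proof}

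Taking $\zeta=r_t$ gives $\dot\rho\le-\rho/\Lambda$ on $[T_1/2,T_1]$. For small $\beta$ it follows that $\rho_{T_1}\le d^{-10}$.

\subsection{Proof of Theorem~\ref{thm:below}}\label{app:finite}

Now let $\theta,r$ denote the flow of width $m\le\infty$. Let $\theta',r'$ denote the infinite-width flow studied above, evaluated at the same initial conditions.

\noindent{\bf Times $t\le T_1$.}
Given the data, the trajectories $\theta'(\omega_i)$ are i.i.d. Consider $a'\sigma(Xw')$, $w'w'^\sT$, $|a'|$, the quadratic form $\zeta\mapsto\|V_\zeta(\theta')\|^2$, and the indicator of the exceptional set. These have polynomially many entries, each polynomially bounded and polynomially Lipschitz in $t$. For $m\ge n^C$, Hoeffding's inequality shows that their averages under $\sE_m$ and $\sE$ differ by at most $d^{-20}$ in norm, uniformly in $t\le T_1$.

Apply Lemma~\ref{lem:stab} with $\mathsf e=0$ and $\xi=(\sE-\sE_m)[a'\sigma(Xw')]$. While $\sE_m\|\Delta\|^2\le d^{-4}$, we have $\|r-r'\|_\infty\le\Lambda\sqrt n\,d^{-2}\le\orho$. Gronwall's inequality, used as in Lemma~\ref{lem:equal}, gives $\sE_m\|\Delta\|^2\le d^{-18}$. This bound therefore holds on all of $[0,T_1]$, and there $\|r-r'\|_n\le d^{-8}$.

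\noindent{\bf Times $t\ge T_1$.}
By \eqref{eq:lip},
\[
\|V_\zeta(\theta)-V_\zeta(\theta'_{T_1})\|\le\Lambda\sqrt n\,\|\zeta\|_n\|\theta-\theta'_{T_1}\| .
\]
So $\sE_m\|V_\zeta(\theta)\|^2\ge\|\zeta\|_n^2/\Lambda$ throughout the ball $\sE_m\|\theta-\theta'_{T_1}\|^2\le d^{-4}$.

Let $\rho=\|r\|_n$, and let $v=(\sE_m\|\dot\theta\|^2)^{1/2}$ be the speed. Inside the ball, $v\ge\rho/\Lambda$ and $v^2=-\rho\dot\rho$, so $v\le-\Lambda\dot\rho$. The length of the trajectory after $T_1$ is thus at most $\Lambda\rho_{T_1}\le d^{-7}$. The flow never leaves the ball, it converges, and $\rho\to0$. Together with Lemma~\ref{lem:decay}, this proves $(a)$.

\noindent{\bf Generalization.}
By \eqref{eq:odd}, $\|\sE w'w'^\sT\|_F^2\le\|\sE w'w'^\sT\|_\op\le\Lambda/d$. Also $|a'|\le\Lambda$. The comparisons above give, for all $t\le\infty$,
\[
\sE_m\|U^\sT w_t\|^2\le\Lambda/d,\qquad\big\|\sE_m[\,|a_t|\,w_tw_t^\sT]\big\|_F^2\le\Lambda/d .
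\]
Since $R\ge\frac12-\E[yf(x)]$, part $(c)$ follows from \eqref{eq:var}.

The upper bound in $(b)$ follows from Lemma~\ref{lem:poincare}. For the lower bound, note that $\<\Pi y,F_\infty\>_n=\tau^2=1-o(1)$, while $\E[yf_\infty(x)]=o(1)$. Then \eqref{eq:corr} gives $\sE_m|a_\infty|\ge c/\eps$. \qed

\section{Upper bounding the sample complexity}\label{app:upper}

We return to the notation of Appendix~\ref{app:early}, so that $\Delta=\theta-\tilde\theta$. Now $\lambda>0$ is the top eigenvalue of $\sG$. Let $\lambda'\in[0,\lambda)$ be its next eigenvalue, and let $\lambda''=(\lambda+\lambda')/2$. Define $\vartheta>0$ by $8\vartheta^2\|\Gamma\|_\op=\lambda$.

We choose constants in the order $\gamma,K,\delta,\mu,\eta$. All but $K$ are small, and $(1+\gamma)\lambda''<\lambda$. Constants $C_\delta$ may depend on $\delta$. Last, we take the constant in $n\ge Cd(\log d)^{2/3}$ large. This makes
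\[
\eps B\le C\big(\eps+\eps^{3/2}\sqrt{\log d}\big)
\]
as small as we need. Put $t_1=t^\dagger\wedge t_+$.

\subsection{Escape from the equator}

\begin{lemma}\label{lem:window}
We have $t_1<T$, and $\oa\ge1/2$ on $[0,t_1]$. If $t_-\le t^\dagger$, then $t_-\ge c\log d/B_0$, and $\oa\ge cB_0$ on $[t_-,t_1]$.
\end{lemma}

\begin{proof}
Up to time $t^\dagger\wedge t_-$ we have $c_2(1+\eps t)\le\oa\le1+C_0\eps t$, so $s\asymp t+\eps t^2$. Hence $t^\dagger\wedge t_-\le C_4\log d/B_0$. If $t_-\le t^\dagger$, we also get $t_-\ge c_4\log d/B_0$ and $\oa(t_-)\ge\max\{0.8,c_4B_0\}$.

We have $|\de\oa^2/\de s|\le2C_0\eps$. So between $s_-$ and $s_+$, $\oa^2$ changes by at most $2C_0\gamma B_0^2/\lambda$. For small $\gamma$ this gives $\oa\ge0.9\,\oa(t_-)$ on $[t_-,t_1]$. Thus $t_1\le C_5\log d/B_0$, and we take $K>C_5$.
\end{proof}

Say that a typical neuron \emph{escapes} when $\|\Delta\|$ first reaches $\delta$. Let $\mathcal D_t(\omega)=\int_0^t\|\dot\theta\|^2$ be the energy it has dissipated, so that $\sE_m\mathcal D_t=D(t)-D(0)$.

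\begin{lemma}\label{lem:diss}
There is a constant $\kappa>0$ such that the following holds for typical $\omega$ and $t\le t_1$. Before escape, $B_0\|\Delta\|^2\le C\mathcal D+d^{-\kappa}$. After escape, $\mathcal D\ge c\delta^2B_0$ and $|a|\le C_\delta\mathcal D$.
\end{lemma}

\begin{proof}
Let $p$ be the norm of the component of $\Delta$ in the top eigenspace of $\sG$, and let $q$ be the norm of the rest. While $\|\Delta\|\le2\delta$, Eq.~\eqref{eq:lin} gives
\begin{equation}\label{eq:cone}
\frac{\de p}{\de s}\ge\lambda p-C\delta(p+q)-C\iota,\qquad\frac{\de q}{\de s}\le\lambda'q+C\delta(p+q)+C\iota .
\end{equation}
For small $\delta$ this implies $\frac{\de}{\de s}(q-\vartheta p)\le\lambda''(q-\vartheta p)+C\iota$. So, for some $\kappa\in(0,\gamma/5)$ and small $\mu$,
\[
q\le\vartheta p+C\iota\,e^{\lambda''s_+}\le\vartheta p+d^{-2\kappa}.
\]
Until $p$ reaches $d^{-\kappa}$, we have $\|\Delta\|\le3d^{-\kappa}$. From then until escape, $q\le2\vartheta p$ and $\de p/\de s\ge\lambda p/2$. By Proposition~\ref{prop:early}$(a)$, this second period starts after $t_-$, so $\oa\ge cB_0$ during it.

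The shadow has no component along $U$, so $p$ is the norm of a projection of $w$ itself. Hence $\dot{\mathcal D}\ge\dot p^2\ge cB_0\,p\,\dot p$. Integrating proves the first two claims.

At the escape time $a>0$, and by \eqref{eq:saddle},
\[
\oH(w)\ge\tfrac12\big(\lambda p^2-\|\Gamma\|_\op q^2\big)-C\delta^3\ge\lambda\delta^2/8 .
\]
By rotation invariance, the values and gradient norms of $\oH$ on $\Sp^{d-1}$ are those of the smooth function $(v,v_0)\mapsto\E[y\,\sigma(\<v,z\>+v_0G)]$ on $\Sp^k$, which does not depend on $d$. By Sard's theorem it has a regular value $h\in(0,\lambda\delta^2/8)$. By compactness, $\|\nabla_S\oH\|$ is bounded below on $\{\oH=h\}$.

Recall that $\|H_r-\oH\|_{C^2}\le C\mu$. For small $\mu$, we get $\frac{\de}{\de t}\oH(w)>0$ whenever $\oH(w)=h$ and $a>0$. We also get $\dot a\ge h/2$ whenever $\oH(w)\ge h$. So after escape $\oH(w)\ge h$ and $\dot{\mathcal D}\ge\dot a^2\ge h\dot a/2$. Thus $|a|\le B+2\mathcal D/h\le C_\delta\mathcal D$.
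\end{proof}

\begin{lemma}\label{lem:escape}
If $t_1=t_+$, then the neurons that escape by time $t_+$ have $\sP_m$-mass at least $1/5$.
\end{lemma}

\begin{proof}
Let $v$ be a unit top eigenvector of $\Gamma$, and let $\omega'$ be the reflection of $\omega$ across $(Uv)^\perp$. The two have the same shadow, and one is typical if the other is. Suppose that they are typical, that $\|\omega-\omega'\|\ge d^{-1/2}$, and that both keep $\|\Delta\|\le2\delta$ up to $t_+$.

By \eqref{eq:jac}, the difference $\theta(\omega)-\theta(\omega')$ satisfies \eqref{eq:cone} with $\iota=0$ and $q(0)=0$. So $q\le\vartheta p$ throughout, and
\[
p(t_+)\ge d^{-1/2}e^{(\lambda-C\delta)s_+}.
\]
This tends to infinity if $\delta$ is small compared with $\gamma$, which is impossible.

The condition $\|\omega-\omega'\|\ge d^{-1/2}$ has probability tending to $\mathbb P(|G|\ge1/2)>0.6$. Hence typical neurons of $\sP$-mass at least $1/4$ reach $\|\Delta\|=2\delta$ by time $t_+$.

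Apply Lemma~\ref{lem:transfer} to a ramp function of $\sup_{t'\le t}\|\Delta_{t'}\|$, rising from $0$ at $\delta$ to $1$ at $2\delta$, and computed with the truncated neuron. For typical $\omega$, the truncated neuron agrees with the true one as long as $\|\Delta\|\le1$. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:above}}

\noindent{\bf Proof of $(a)$.}
Let $t\le t_1$. A typical neuron that has not escaped has $|a|\le B$ and
\[
ww^\sT\preceq2\tw\tw^\sT+2(w-\tw)(w-\tw)^\sT .
\]
The shadows are spread, and atypical neurons contribute $O(\log d/d)$. So \eqref{eq:var} and Lemma~\ref{lem:diss} give
\begin{equation}\label{eq:small}
|\E[yf(x)]|\le(\Var_xf)^{1/2}\le C_\delta D+o(1),\qquad\sE_m|a|\le C_\delta B .
\end{equation}
By \eqref{eq:ident} and \eqref{eq:corr},
\[
\tfrac12\|\Pi F\|_n^2=\<\Pi y,F\>_n-D\le C_\delta(D+\eps B)+o(1).
\]
If $D\le2\eta$, then \eqref{eq:Nbound} gives $N(r-y)<\mu$, provided $\eta$ and $\eps B$ are small.

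Suppose that $D(t_1)\le2\eta$. Since $t_1<T$, the last bound rules out $t_1=t^\dagger$. So $t_1=t_+$, and Lemmas~\ref{lem:diss} and~\ref{lem:escape} give $D(t_1)\ge c\delta^2$. This is a contradiction for small $\eta$. Therefore $t_*\le t_1<T$.

Before $t_-$ we have $D\le\|F\|_n\le C_1\eps B<\eta/2$, so $t_*\ge t_-$. Hence $t_*\asymp\log d/B_0$, which is the stated order.

At time $t_*$ we have $D=\eta+o(1)$. By \eqref{eq:ident} and \eqref{eq:corr}, $\E[yf(x)]\ge\eta-C_\delta\eps B-o(1)$. With \eqref{eq:small}, this gives
\[
R(t_*)-\tfrac12\E y^2=-\E[yf(x)]+\tfrac12\Var_xf+\tfrac12b^2\le-\eta+C_\delta(\eta^2+\eps B)+o(1)\le-\eta/2 .
\]

\noindent{\bf Proof of $(b)$.}
Delete the first component of $V_g$, so that $a=\tilde a=\oa=A=1$ and $s=t$. Set $B_0=B=1$. Lemmas~\ref{lem:transfer} and~\ref{lem:shadow} and Proposition~\ref{prop:early}$(a)$ hold with the same proofs. Lemma~\ref{lem:window} is immediate for $K>1/\lambda$.

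Lemmas~\ref{lem:diss} and~\ref{lem:escape} also hold, and the bound $|a|\le C_\delta\mathcal D$ now follows directly from $\mathcal D\ge c\delta^2$. The identity for $A\dot A$ was used only in Proposition~\ref{prop:early}$(c)$, which is no longer needed. So the proof of $(a)$ applies. Its only requirement on $n$ is that $\eps B=\eps$ be small, which holds for $n\ge Cd$. \qed

\end{document}
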